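# Near-Optimal Data Access for Convex Finite Sums: One Incremental Gradient Method for Every Page Size and Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic incremental gradient methods read their data in a memory-friendly way, while randomized methods need far fewer gradients. We give one randomized method that is nearly optimal in both respects. It applies to a $\mu$-strongly convex average of $N$ convex $L$-smooth functions, with $\kappa=L/\mu$. It evaluates $O((N+\sqrt{N\kappa})\log(1/\epsilon))$ component gradients, stores $O(\log N)$ vectors, and never writes to the dataset. It reads the data in sweeps, and *every* set $A$ of components is visited by only $\tilde O(1+\sqrt{\kappa|A|/N})$ sweeps in expectation.

On an arbitrarily ordered read-only file of $P$ pages, with a buffer for $M$ components, this gives $\tilde O(P+P\sqrt{\kappa/(P+M)})$ expected page faults. We prove this optimal up to a factor $O(\log N)$ when a page and the buffer hold at most small constant fractions of the file. On every weighted network, the total communication of the same method is within a factor $O(\log^2N)$ of the best possible. The lower bounds cover all adaptive randomized algorithms with first-order oracle access, in sufficiently high dimension, for $\kappa\ge2$ and $\epsilon\le(100N)^{-10}$.

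## 1 Introduction

This paper studies the finite sum problem

$$\min_{w\in\mathbb R^d}\ \Phi(w)=F(w)+r(w),\qquad F(w)=\frac1N\sum_{i=1}^Nf_i(w),\tag{1}$$

where the $f_i$ are smooth and convex, $F$ is strongly convex with condition number $\kappa$, and $r$ is an optional convex regularizer.

When the data exceed main memory, fetching a component can cost much more than differentiating it. [Xie et al., 2018] made this cost the design goal of an Incremental Gradient (IG) method. Their method SIG runs the SVRG update [Johnson and Zhang, 2013] in file order, stores $O(1)$ vectors, and only reads the data. They prove a bound of $O(N\kappa^2\log(1/\epsilon))$ gradients and demonstrate the benefit of sequential access experimentally. For convex components, [Malinovsky et al., 2021] reduce $\kappa^2$ to $\kappa^{3/2}$.

In high dimension, no deterministic method substantially improves on the $N\sqrt\kappa$ gradients of Accelerated Gradient Descent (AGD) [Woodworth and Srebro, 2016]. Randomized methods such as Katyusha need only about $N+\sqrt{N\kappa}$ [Allen-Zhu, 2017, Lan and Zhou, 2018], but nearly every sampled gradient may cause a page fault. A common compromise is to work on whole blocks of data [Yu et al., 2012, Xu et al., 2022]. Running Katyusha on pages of $B$ components saves a factor $\sqrt B$ in faults and loses the same factor in computation.

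The same tension arises in networks, an early application of IG methods [Blatt et al., 2007]. There a uniformly sampled component is typically far away.

This leaves two questions. How much data movement does Problem (1) require? Can that amount be attained together with the optimal number of gradients? We answer both up to logarithmic factors.

- We propose the Multi-Snapshot Incremental Gradient method (MSIG). It has the gradient complexity of Katyusha, makes as few sweeps as AGD up to a constant, and stores $O(\log N)$ vectors (Theorem 1).
- For all sets $A$ of components at once, MSIG visits $A$ in $\tilde O(1+\sqrt{\kappa|A|/N})$ sweeps in expectation (Theorem 2). A matching lower bound identifies sequences of visits that every first-order algorithm must make in high dimension (Theorem 3).
- We deduce that MSIG is near-optimal in page faults (Theorem 4) and in total communication on every individual network (Theorem 5). Its iterates depend on neither the page size, the buffer size, nor the network. For example, a square grid needs only $\tilde O(N+\sqrt{N\kappa})$ messages between neighbors, as a complete graph does.

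The optimality claims are made in the oracle model of Section 3.3. Table 1 compares the resulting bounds.

**Table 1.** Costs for $\kappa\ge N$, omitting constants and $\log(1/\epsilon)$. The file has $P$ pages of size $B$, and no buffer is used. The first five rows are the upper bounds given by the standard analyses.

| Method | Gradients | Page faults | Messages on a square grid |
|---|---|---|---|
| SIG | $N\kappa^2$ | $P\kappa^2$ | $N\kappa^2$ |
| AGD | $N\sqrt\kappa$ | $P\sqrt\kappa$ | $N\sqrt\kappa$ |
| Katyusha | $\sqrt{N\kappa}$ | $\sqrt{N\kappa}$ | $N\sqrt\kappa$ |
| Katyusha, batches of size $\sqrt N$ | $\sqrt{N\kappa}$ | $\min\{P,\sqrt N\}\sqrt\kappa$ | $N^{3/4}\sqrt\kappa$ |
| Katyusha on whole pages | $\sqrt{BN\kappa}$ | $\sqrt{P\kappa}$ | – |
| **MSIG** | $\sqrt{N\kappa}$ | $\sqrt{P\kappa}\log N$ | $\sqrt{N\kappa}\log^2N$ |
| Lower bound | $\sqrt{N\kappa}$ | $\sqrt{P\kappa}$ | $\sqrt{N\kappa}$ |

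## 2 Assumptions and Notations

Let $N\ge2$ and $[N]=\{1,\dots,N\}$.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *$F$ is $\mu$-strongly convex. The function $r$ is proper, closed and convex, and its proximal map is available without access to the data.*

Unlike [Xie et al., 2018], we require convex components. Write $\kappa=L/\mu$, let $w^*$ minimize $\Phi$, and put $\Delta(w)=\Phi(w)-\Phi(w^*)$. Given a start $w^0\in\operatorname{dom}r$ and $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a point $w$ with $\Delta(w)\le\epsilon\Delta(w^0)$. The notation $\tilde O$ hides factors polylogarithmic in $N$ and $1/\epsilon$.

Let $D(u;x)=F(u)-F(x)-\langle\nabla F(x),u-x\rangle$. Averaging the standard inequality for smooth convex functions [Nesterov, 2004, Theorem 2.1.5] over the components gives

$$\frac1N\sum_{i=1}^N\|\nabla f_i(u)-\nabla f_i(x)\|^2\le2L\,D(u;x).\tag{2}$$

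## 3 Preliminary

### 3.1 Gradient Approximation Scheme

**Single snapshot:** SVRG, SIG and Katyusha correct a component gradient using the full gradient at one reference point. Their data accesses have two sizes, a small batch and the whole dataset.

**Nested snapshots:** For nonconvex problems, [Zhou et al., 2018] write the gradient as a telescoping sum over several reference points. Older differences are estimated from larger samples. We use this estimator. The difficulty is to accelerate it with about $\log N$ levels, since a constant-factor loss per level would be polynomial in $N$.

**Separated complexities:** Gradient sliding [Lan and Ouyang, 2022] evaluates each of two summands only as often as its own smoothness requires. The split must be given to the algorithm. Theorem 2 provides such a separation for every split of the data simultaneously. Trade-offs between full passes and sampled components appear in [Lee et al., 2017, Jin et al., 2025]. The buffer term $\sqrt{\kappa/M}$ in Theorem 4 has the same origin as theirs.

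### 3.2 Data Accessing Patterns

A *query* to $f_i$ at $w$ returns $f_i(w)$ and $\nabla f_i(w)$. A *sweep* is a batch of queries that are fixed before the batch begins, so it can be executed in any order. A sweep *visits* $A\subseteq[N]$ if it queries a member of $A$.

**Page model.** This is a read-only version of the model of [Aggarwal and Vitter, 1988]. The components lie in index order on $P=\lceil N/B\rceil$ pages of size $B\le N$. Memory has one page frame and a buffer for $M\ge0$ components. A *page fault* loads a page into the frame. Components in the frame may be copied to the buffer, and only components in memory may be queried. An ordinary cache of $M/B$ further pages is a special case.

**Network model.** Agent $i$ holds $f_i$. In each synchronous step, each agent may query its component once and then send messages. Agents share a random seed. A message from $i$ to $i'$ has arbitrary content and costs $\rho(i,i')$, where $\rho$ is a metric in which zero distances are allowed. The output may be any function of the seed, the pattern of queries and messages, and all the answers.

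A weighted graph corresponds to its shortest-path metric. A sequential algorithm is the special case in which the whole state moves to the next queried agent. Then $\rho$ is the cost of a jump in storage, or of moving a token as in [Hendrikx, 2023]. We measure total cost on each given network. This differs from [Scaman et al., 2017], who measure time on the worst network with a given diameter or spectral gap.

### 3.3 Scope of the Lower Bounds

All lower bounds assume

$$\kappa\ge2,\qquad \epsilon\le(100N)^{-10}.\tag{3}$$

We fix $N,L,\mu,\epsilon$, the cost model, and an arbitrary finite bound $Q$ on the number of steps. We then take $d$ sufficiently large.

An algorithm is *admissible* if it uses at most $Q$ steps and returns an $\epsilon$-solution with probability at least $2/3$ on every instance in dimension $d$ with $r=0$. It may be adaptive, use any number of vectors, and query outside the span of previous gradients.

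## 4 Multi-Snapshot Incremental Gradient Algorithm

Let $T$ be the least power of two with $T\ge16\sqrt\kappa$, and set

$$J=\left\lfloor\tfrac12\log_2\min\{N,\kappa\}\right\rfloor,\qquad \tau=\frac1{2\sqrt\kappa},\qquad\eta=\frac{\sqrt\kappa}{L}.$$

Level $j\in\{0,\dots,J\}$ is refreshed every $2^j$ iterations. For $1\le j\le J$ define

$$\nu_j=\min\{J,(J-j+1)^2\},\qquad\gamma_j=\frac1{2^{j+1}\nu_j},$$

and let $\gamma_0=1-\sum_{j\ge1}\gamma_j\ge1/2$. For $0\le j<J$, the sample size is

$$m_j=32/\gamma_{j+1}^2=512\cdot4^j\nu_{j+1}^2 .$$

Since $\nu_j\le4\nu_{j+1}$ and $\sum_j1/\nu_j\le1+\pi^2/6$, we have

$$\gamma_{j+1}\le2\gamma_j\quad(0\le j<J),\qquad\sum_{j=0}^J2^j\gamma_j\le\frac52.\tag{4}$$

**Algorithm 1: MSIG**

**Input:** $w^0$ and the number of epochs $S$.

**For** $s=0,\dots,S-1$:

1. Set $y_t=z_t=w^s$ for all $t\le0$.
2. **For** $t=0,\dots,T-1$:
   - For each $0\le j\le J$ such that $2^j$ divides $t$, set
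   $$Y_j=2^{-j}\sum_{l=0}^{2^j-1}y_{t-l},\qquad Z_j=2^{-j}\sum_{l=0}^{2^j-1}z_{t-l}.$$
   - Set $\hat y=\sum_j\gamma_jY_j$, $\ \hat z=\sum_j\gamma_jZ_j$ and $x=\tau\hat z+(1-\tau)\hat y$.
   - Write $V_0=x$ and $V_j=Y_j$ for $j\ge1$.
   - For each $j<J$ such that $2^j$ divides $t$, draw a fresh multiset $I_j$ of $m_j$ independent uniform indices. In one sweep compute
   $$G_j=\frac1{m_j}\sum_{i\in I_j}\big(\nabla f_i(V_j)-\nabla f_i(V_{j+1})\big).$$
   - If $2^J$ divides $t$, compute $G_J=\nabla F(V_J)$ in one sweep.
   - Set $z_{t+1}=\operatorname{prox}_{\eta r}\big(\hat z-\eta\sum_jG_j\big)$ and $y_{t+1}=\tau z_{t+1}+(1-\tau)\hat y$.
3. Set $w^{s+1}=\frac1T\sum_{t=1}^Ty_t$.

**Return** $w^S$.

A quantity that is not refreshed keeps its previous value. The averages are maintained by running sums.

Each iteration is a standard accelerated step [Auslender and Teboulle, 2006], started from a mixture of averages over all time scales. The pull toward $Y_j$ is the negative momentum of [Allen-Zhu, 2017], and it pays for the variance of the estimators. The pull toward $Z_j$ resembles the snapshot mixing of [Alacaoglu and Malitsky, 2022]. Here it pays for reusing one sampling error in $2^j$ consecutive iterations. By (4), all these pulls together slow the method by only a constant factor.

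## 5 Convergence Analysis

At a given iteration, define the errors

$$e_j=G_j-\big(\nabla F(V_j)-\nabla F(V_{j+1})\big),\qquad0\le j<J.$$

Then $\sum_{j\le J}G_j=\nabla F(x)+\sum_{j<J}e_j$. Old errors are correlated with the current iterate, so this estimator is not conditionally unbiased. The following lemma replaces unbiasedness.

**Lemma 1.** *Under Assumption 1, at every iteration $\mathbb E\langle e_j,Z_j-w^*\rangle=0$ for all $j<J$, and*

$$\frac1{2L}\sum_{j<J}\frac{\mathbb E\|e_j\|^2}{\gamma_j}\le\frac12\sum_{j=0}^J\gamma_j\,\mathbb ED(Y_j;x).$$

Appendix A proves the lemma.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb E\Delta(w^S)\le2^{-S}\Delta(w^0)$. Each epoch uses $O(N+\sqrt{N\kappa})$ component gradients in $O(\sqrt\kappa)$ sweeps. The method stores $O(\log N)$ vectors.*

**Remark 1.** From now on, $S=\lceil\log_2(3/\epsilon)\rceil$. By Markov's inequality, the output is an $\epsilon$-solution with probability at least $2/3$.

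**Remark 2.** The theorem makes no assumption on the order of the file or on similarity between components. The bounds on gradients and sweeps contain no factor $\log N$.

*Proof.* Fix an epoch and an iteration $t$. Write $y^+=y_{t+1}$, $z^+=z_{t+1}$, $g=\sum_jG_j$, and

$$R=\sum_j\gamma_j\|z^+-Z_j\|^2.$$

We have $y^+-x=\tau(z^+-\hat z)$, and $\|z^+-\hat z\|^2\le R$ by convexity. Since $\tau\eta=1/(2L)$, smoothness gives

$$F(y^+)\le F(x)+\langle\nabla F(x),y^+-x\rangle+\frac{\tau R}{4\eta}.$$

Substitute $y^+=\tau z^++(1-\tau)\sum_j\gamma_jY_j$ in the affine term. Convexity of $r$ and the inequality $D(w^*;x)\ge0$ then give

$$\begin{aligned}\Phi(y^+)\le{}&(1-\tau)\sum_j\gamma_j\big(\Phi(Y_j)-D(Y_j;x)\big)\\&+\tau\Big(F(w^*)+\langle\nabla F(x),z^+-w^*\rangle+r(z^+)+\frac R{4\eta}\Big).\end{aligned}\tag{5}$$

The optimality condition of the proximal step yields

$$\begin{aligned}\langle g,z^+-w^*\rangle+r(z^+)-r(w^*)&\le\frac1\eta\langle\hat z-z^+,z^+-w^*\rangle\\&=\frac1{2\eta}\Big(\sum_j\gamma_j\|Z_j-w^*\|^2-\|z^+-w^*\|^2-R\Big).\end{aligned}\tag{6}$$

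For the error $e_j$, split $z^+-w^*=(Z_j-w^*)+(z^+-Z_j)$ and apply Young's inequality:

$$\langle\nabla F(x)-g,z^+-w^*\rangle\le-\sum_{j<J}\langle e_j,Z_j-w^*\rangle+\eta\sum_{j<J}\frac{\|e_j\|^2}{\gamma_j}+\frac R{4\eta}.\tag{7}$$

Insert (6) and (7) into (5). The terms in $R$ cancel. Take expectations. By Lemma 1 and $1-\tau\ge1/2$, the terms $D(Y_j;x)$ absorb the errors. Since $\tau/(2\eta)=\mu/4$,

$$\mathbb E\Delta(y_{t+1})\le(1-\tau)\sum_j\gamma_j\mathbb E\Delta(Y_j^t)+\frac\mu4\,\mathbb E\Big[\sum_j\gamma_j\|Z_j^t-w^*\|^2-\|z_{t+1}-w^*\|^2\Big].\tag{8}$$

The superscript records the iteration.

The snapshot $Y_j$ equals $w^s$ during the first $2^j$ iterations. Each later value is used for $2^j$ iterations and is the average of a separate block of $2^j$ iterates. As $\Delta$ is convex and nonnegative,

$$\sum_{t=0}^{T-1}\Delta(Y_j^t)\le2^j\Delta(w^s)+\sum_{t=1}^T\Delta(y_t).$$

The same inequality holds for $Z_j$ and the function $\|\cdot-w^*\|^2$. Summing (8), and using (4) and strong convexity, we obtain

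$$\tau\sum_{t=1}^T\mathbb E\Delta(y_t)\le\frac52\,\mathbb E\Big[\Delta(w^s)+\frac\mu4\|w^s-w^*\|^2\Big]\le4\,\mathbb E\Delta(w^s).$$

Since $\tau T\ge8$, convexity gives $\mathbb E\Delta(w^{s+1})\le\frac12\mathbb E\Delta(w^s)$.

Level $j$ makes $T/2^j$ sweeps, so an epoch has at most $2T$ sweeps. Because $\nu_{j+1}\le(J-j)^2$, its number of gradients is

$$\frac{TN}{2^J}+\sum_{j<J}\frac{2Tm_j}{2^j}\le\frac{TN}{2^J}+1024\,T2^J\sum_{l\ge1}l^42^{-l}=O(N+\sqrt{N\kappa}).$$

Each level stores a constant number of vectors. ∎

## 6 Locality of the Access Pattern

Let $\operatorname{vis}(A)$ be the expected number of sweeps of MSIG that visit $A$.

**Theorem 2.** *For every nonempty $A\subseteq[N]$,*

$$\operatorname{vis}(A)=O\Big(\Big(1+\lambda(|A|)\sqrt{\kappa|A|/N}\Big)\log\frac1\epsilon\Big),\qquad\lambda(n)=\min\{\log_2(2N),\log_2^2(2n)\}.$$

**Remark 3.** When components are sampled one at a time, the number of visits to $A$ grows linearly in $|A|$. Here it grows as $\sqrt{|A|}$, up to logarithms, although the algorithm does not know $A$.

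*Proof.* For $a>0$, define

$$h(a)=\sum_{j<J}2^{-j}\min\{1,m_ja\}.$$

Take $a=|A|/N$. A sweep of level $j<J$ visits $A$ with probability at most $\min\{1,m_ja\}$. One epoch therefore contributes at most $T/2^J+Th(a)$. The first term is $O(1+\sqrt{\kappa/N})$.

For every $v>0$, summing two geometric series gives

$$\sum_{j\in\mathbb Z}\min\{2^{-j},2^jv^2\}\le4v.\tag{9}$$

Since $\nu_{j+1}\le J$, it follows that

$$h(a)=O(\sqrt a\log N)\quad\text{for every }a>0.\tag{10}$$

For the other bound, put $l_0=\lceil\log_2(2|A|)\rceil$. Levels with $J-j\le l_0$ have $\nu_{j+1}\le l_0^2$, so by (9) they contribute $O(l_0^2\sqrt a)$ to $h(a)$. Using $2^J\le\sqrt N$, the remaining levels contribute at most

$$512\,a\,2^J\sum_{l>l_0}l^42^{-l}=O\big(\sqrt{a|A|}\;2^{-l_0/2}\big)=O(\sqrt a).$$

Multiplying by $T=O(\sqrt\kappa)$ and by $S$ completes the proof. ∎

We now turn to the visits that no algorithm can avoid. A query *precedes* a query in a later step if a time-respecting chain of messages leads from the first to the second. The chain may be empty when both belong to one agent.

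A *word* is a sequence $W=(A_1,\dots,A_k)$ of nonempty subsets of $[N]$. Its *density* is $\min_l|A_l|/N$. A run *realizes* $W$ if it contains queries to members of $A_1,\dots,A_k$, each preceding the next. Define

$$K(a)=\left\lfloor\frac{\log(1/(16\epsilon))}{8\log\big(1+12/\sqrt{\kappa a}\big)}\right\rfloor,\qquad\frac1N\le a\le1 .$$

Under (3), the numerator is at least $0.9\log(1/\epsilon)\ge9\log(100N)$. The denominator is at most $\min\{96/\sqrt{\kappa a},\,4\log(100N)\}$. Hence

$$K(a)\ge2,\qquad K(a)=\Omega\Big(\Big(\sqrt{\kappa a}+\frac1{\log N}\Big)\log\frac1\epsilon\Big).\tag{11}$$

**Theorem 3.** *Assume (3). Let $\pi$ be a probability distribution on finitely many words, where each word of density $a$ has length between $1$ and $K(a)$. For all sufficiently large $d$, every admissible algorithm has an instance on which, with probability at least $1/2$, its run realizes words of total $\pi$-weight at least $1/2$.*

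Appendix B proves the theorem.

**Remark 4.** Let $|A|\le N/2$, and take the single word that alternates between $A$ and its complement. Theorem 3 forces $\Omega(K(|A|/N))$ expected passages between them. Theorem 2 and (11) give

$$\operatorname{vis}(A)=O\big(K(|A|/N)\log N\big).\tag{12}$$

So an algorithm designed only to avoid one set $A$ gains at most a factor $O(\log N)$ over MSIG on that set.

## 7 Optimality on Storage Devices and Networks

### 7.1 Page Faults

**Theorem 4.** *Under Assumptions 1 and 2, MSIG can be executed in the page model with*

$$O\Big(\Big(P+P\sqrt{\frac\kappa{P+M}}\,\log N\Big)\log\frac1\epsilon\Big)$$

*expected page faults. If (3) holds, $B\le N/48$ and $M\le N/4$, then for all sufficiently large $d$ every admissible algorithm incurs*

$$\Omega\Big(\Big(\frac P{\log N}+P\sqrt{\frac\kappa{P+M}}\Big)\log\frac1\epsilon\Big)$$

*expected page faults on some instance.*

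**Remark 5.** For $M\le P$, the execution simply reads each sweep in file order. It does not use $B$, so its guarantee holds for all page sizes simultaneously, in the spirit of cache-oblivious algorithms [Frigo et al., 1999].

*Proof.* **Upper bound.** Suppose $M\le P$. A sweep read in file order loads each page it visits at most once. Sum Theorem 2 over the pages and use $B/N\le2/P$.

Suppose $M>P$. The sampled indices do not depend on the iterates, so they can be drawn in advance. List the samples of all levels with $m_j\le M$ in their order of use, and cut the list into chunks of $M$. One scan of the file loads a chunk into the buffer. Execute every other sweep through the frame, at a cost of at most $P$ faults. An epoch then costs at most

$$P\big(1+T/2^J+T\,h(1/M)\big),$$

and (10) gives the claim for $M<N$. If $M\ge N$, a single scan suffices.

**Lower bound.** Put $b=\min\{B,\lfloor N/(4M)\rfloor\}$, with $b=B$ if $M=0$. Form $m=\lfloor N/b\rfloor$ disjoint blocks of $b$ consecutive components. Then

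$$m\ge4M,\qquad m\ge\frac N{2b},\qquad\frac bN\ge\frac1{8(P+M)}.$$

Apply Theorem 3 to the uniform distribution on all $m^k$ words of blocks, where $k=K(b/N)$. Fix a run that realizes at least half of them.

Let $q=\lfloor N/(48B)\rfloor=\Omega(P)$. Cut the run after every $q$-th fault, obtaining $n$ segments. A page meets at most $3B/b$ blocks. The queries in one segment therefore meet at most

$$M+\frac{3(q+1)B}b\le\frac m4+\frac N{8b}\le\frac m2$$

blocks.

Draw a uniform word one letter at a time and match it greedily to the run, starting in the first segment. Call a letter *missing* if the current segment does not query its block, or if the matching has already failed. Given the previous letters, each letter is missing with probability at least $1/2$. A realized word has at most $n-1$ missing letters. Thus

$$\Pr[\operatorname{Bin}(k,\tfrac12)\le n-1]\ge\tfrac12,$$

which implies $n-1\ge(k-1)/2\ge k/4$. The run has at least $qk/4$ faults. Such runs have probability at least $1/2$, and (11) finishes the proof. ∎

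### 7.2 Networks

To execute MSIG on a network, choose a uniformly random home agent $o$ to keep the state. A sweep over a set $I$ is carried out by a message that follows a closed tour through $I\cup\{o\}$. The message holds the list of sampled indices and at most three vectors: two evaluation points and a running sum. We obtain the tour by doubling a minimum spanning tree, so its length is at most twice the optimum.

**Theorem 5.** *Suppose that Assumptions 1 and 2 and condition (3) hold, and let $\rho$ be any metric on the agents. For all sufficiently large $d$, the expected communication cost of MSIG is at most $O(\log^2N)$ times the worst-case expected cost of any admissible algorithm.*

*If $\rho$ is the path metric of a weighted tree, the factor is $O(\log N)$. In that case, let $\rho_e$ be the length of edge $e$ and $n_e$ the number of agents on its smaller side, and put*

$$\Lambda=\sum_{e:\,n_e\ge1}\rho_e\Big(1+\sqrt{\kappa n_e/N}\Big)\log\frac1\epsilon .$$

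*Then MSIG costs $O(\Lambda\log N)$, and every admissible algorithm costs $\Omega(\Lambda/\log N)$ on some instance.*

*Proof.* We use the following theorem of [Fakcharoenphol et al., 2004]. For every metric $\rho$ on at most $N$ points, there is a random weighted tree containing the points whose path metric $\rho'$ satisfies $\rho'\ge\rho$ always and $\mathbb E\rho'\le\alpha\rho$, with $\alpha=O(\log N)$. We place agents at distance zero on the same vertex. If $\rho$ is already a tree metric, we use that tree and $\alpha=1$.

Each tree edge splits the agents into two sides. For $1\le|A|\le N/2$, let $c_A$ be the expected total length of the edges whose smaller side is $A$, with ties resolved by a fixed rule. Then

$$\sum_Ac_A\,\mathbf 1[A\text{ separates }i,i']=\mathbb E\rho'(i,i')\le\alpha\rho(i,i').\tag{13}$$

Put $\Gamma=\sum_Ac_AK(|A|/N)$. We may assume $\Gamma>0$, since otherwise $\rho=0$.

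**Upper bound.** In any tree with $\rho'\ge\rho$, walking around the subtree spanned by $I\cup\{o\}$ gives a tour that uses each of its edges twice. An edge with side $A$ belongs to this subtree only if $I\cup\{o\}$ meets $A$. Also,

$$\Pr[o\in A]=|A|/N\le\Pr[I\cap A\ne\emptyset].$$

Including the factor two from the choice of tour, the expected cost of MSIG is at most

$$8\sum_Ac_A\operatorname{vis}(A).\tag{14}$$

By (12), this is $O(\Gamma\log N)$.

**Lower bound.** For each $A$, take the word of length $K(|A|/N)$ that alternates between $A$ and its complement. Give it weight $c_AK(|A|/N)/\Gamma$. A run that realizes this word sends at least $K(|A|/N)-1\ge K(|A|/N)/2$ messages across the cut defined by $A$.

Sum (13) over all messages. A run that realizes weight at least $1/2$ then costs at least $\Gamma/(4\alpha)$. By Theorem 3, the expected cost on some instance is at least $\Gamma/(8\alpha)$.

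The ratio of the two bounds is $O(\alpha\log N)$. The statements about $\Lambda$ follow from (14), Theorem 2 and (11). ∎

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $N$ is a power of four. The lower bounds below also require (3) and sufficiently large $d$.*

*(i) On the $\sqrt N\times\sqrt N$ grid, MSIG sends $O((N+\sqrt{N\kappa}\log^2N)\log(1/\epsilon))$ messages between neighbors in expectation. Admissible algorithms need $\Omega(\sqrt{N\kappa}\log(1/\epsilon))$ messages even on the complete graph.*

*(ii) Let a jump from position $i$ to position $i'$ of a file cost $|i-i'|^\beta$, where $0<\beta\le1$. For $\beta<1/2$, the expected cost of MSIG is $O_\beta((N+\sqrt{N\kappa})\log(1/\epsilon))$. For $\beta=1/2$, the upper bound in (i) holds. For $\beta>1/2$, admissible algorithms need cost $\Omega(N^\beta\sqrt\kappa\log(1/\epsilon))$.*

Thus, for $\kappa\ge N$, the complexity of unit-cost random access survives up to logarithms exactly when $\beta\le1/2$.

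*Proof.* The bound (14) holds for any fixed tree whose distances dominate $\rho$.

For (i), use the quadtree in which a cell of side $n$ is joined to its parent by an edge of length $2n$. There are $N/n^2$ such cells. By Theorem 2, they contribute

$$O\big((N/n+\sqrt{N\kappa}\log N)\log(1/\epsilon)\big).$$

Sum over powers of two $n$. The complete graph has the metric of a star with edges of length $1/2$, for which $\alpha=1$ and $\Gamma=NK(1/N)/2$.

For (ii), use the binary tree in which a dyadic interval of length $n$ has a parent edge of length $n^\beta$. These intervals contribute

$$O\big((Nn^{\beta-1}+\sqrt{N\kappa}\,\lambda(n)\,n^{\beta-1/2})\log(1/\epsilon)\big).$$

Summing gives both upper bounds. For the lower bound, apply Theorem 3 to the word of length $K(1/4)$ that alternates between the first and last quarters of the file. By the triangle inequality, each alternation costs at least $(N/2)^\beta$. ∎

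## 8 Discussion

For smooth convex components with a strongly convex average, low computation and low data movement are compatible. One sampling schedule visits every subset of the data nearly as rarely as that subset allows. This property yields near-optimal page faults and near-optimal communication on every network, while keeping the gradient complexity of accelerated variance reduction.

The results have three limits.

1. MSIG is randomized and uses convexity of the components in (2). The nonconvex components allowed by [Xie et al., 2018] are not covered.
2. The lower bounds concern oracle access in high dimension. They do not apply to algorithms that rewrite the file, ship complete descriptions of components between agents, or exploit small $d$.
3. The constants have not been optimized, and we report no experiments.

It remains open whether the factor $\lambda$ in Theorem 2 can be replaced by a constant for all sets simultaneously.

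## Appendix A: Proof of Lemma 1

Fix $t$ and $j<J$. The current sample $I_j$ was drawn at iteration $2^j\lfloor t/2^j\rfloor$. The current values of $V_j$, $V_{j+1}$ and $Z_j$ were all determined before that draw. Conditionally on the history before the draw, $e_j$ has mean zero. This proves the first claim. It also gives

$$\mathbb E\|e_j\|^2\le\frac1{m_j}\,\mathbb E\,\frac1N\sum_i\|\nabla f_i(V_j)-\nabla f_i(V_{j+1})\|^2 .$$

Inequality (2) holds for every point $x$. We may therefore apply it pathwise with the current $x$, even though that point depends on $I_j$. Using $D(V_0;x)=0\le D(Y_0;x)$, we get

$$\mathbb E\|e_j\|^2\le\frac{4L}{m_j}\,\mathbb E\big[D(Y_j;x)+D(Y_{j+1};x)\big].$$

By (4),

$$\frac1{2L\gamma_j}\cdot\frac{4L}{m_j}=\frac{\gamma_{j+1}^2}{16\gamma_j}\le\min\Big\{\frac{\gamma_j}4,\frac{\gamma_{j+1}}8\Big\}.$$

Summing over $j$ proves the second claim. ∎

## Appendix B: Proof of Theorem 3

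We build one quadratic chain for each word, and the letters of the word determine which components hold its links. Splitting a chain between components follows [Arjevani and Shamir, 2015]. Hiding it with a random rotation and flat regions follows [Woodworth and Srebro, 2016].

By scaling and translation, assume $\mu=1$, $L=\kappa$ and $w^0=0$. Discard words of weight zero, and put $\ell=\kappa/144$.

**Step 1: one chain.** Let $W=(A_1,\dots,A_k)$ have density $a$. Double it by setting $A_{k+j}=A_j$, and put $\sigma=\ell a$. On $\mathbb R^{2k+1}$ define

$$H_W(x)=\frac\sigma2\sum_{j=1}^{2k}(x_{j-1}-x_j)^2+\frac12\sum_{j=0}^{2k}x_j^2-b_Wx_0,$$

where $b_W>0$ is chosen so that $\min H_W=-\pi_W$.

The stationarity equations show that the minimizer satisfies $\sum_jx_j^*=b_W$ and

$$x_j^*\propto\cosh\big(\theta(2k+\tfrac12-j)\big),\qquad2\sinh(\theta/2)=\sigma^{-1/2}.$$

Its coordinates are positive and decreasing, with $x_{2k}^*\ge e^{-2k\theta}x_0^*$. Hence $\pi_W=b_Wx_0^*/2\le(k+1)(x_0^*)^2$. Moreover, $\theta\le2\log(1+12/\sqrt{\kappa a})$. As $k\le K(a)$,

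$$\frac12\sum_{j=k}^{2k}(x_j^*)^2\ge\frac12e^{-4k\theta}\pi_W\ge8\epsilon\pi_W .$$

Now replace each link $\frac12(x_{j-1}-x_j)^2$ by $\phi(x_{j-1}-x_j)$, where $\phi(v)=\frac12(|v|-2\delta)_+^2$. The modified chains are $1$-strongly convex and converge locally uniformly to $H_W$ as $\delta\to0$. Their minimizers $x^W$ and minimum values therefore converge. Fix $\delta>0$ small enough that the minimum values sum to at least $-2$ and, for every $W$,

$$\frac12\sum_{j=k}^{2k}\big(|x^W_j|-\delta\big)_+^2\ge6\epsilon\pi_W .\tag{15}$$

**Step 2: the components.** Let $d_0$ be the total number of chain coordinates. Draw uniformly random orthonormal vectors $u_{W,j}\in\mathbb R^d$, one for each coordinate. With $a$, $k$ and $A_j$ referring to the word $W$, define

$$g_i(w)=\sum_W\ \sum_{1\le j\le2k:\ i\in A_j}\frac{\ell aN}{|A_j|}\,\phi\big(\langle u_{W,j-1}-u_{W,j},w\rangle\big).$$

Each coefficient is at most $\ell$. Thus $g_i$ is convex and $4\ell$-smooth, and $0\le g_i(w)\le2\ell\|w\|^2$.

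We next make distant queries uninformative. Put $\Theta=64\ell$ and $\omega(w)=4\ell\|w\|^2-2\Theta$. Let $\psi(v)$ equal $0$ for $v\le0$, $v^2/(2\Theta)$ for $0\le v\le\Theta$, and $v-\Theta/2$ for $v\ge\Theta$. Set

$$f_i(w)=\omega(w)+\psi\big(g_i(w)-\omega(w)\big)+\frac12\|w\|^2-\sum_Wb_W\langle u_{W,0},w\rangle .$$

The map $(g,\omega)\mapsto\omega+\psi(g-\omega)$ is convex and nondecreasing in both arguments. Hence $f_i$ is $1$-strongly convex. Its first two terms sum to $g_i-\Theta/2$ when $\|w\|\le4$, and to $\omega$ when $\|w\|\ge8$.

We have $\|\nabla g_i(w)-\nabla\omega(w)\|\le8\ell\|w\|$, and $\psi'$ is $1/\Theta$-Lipschitz. The smoothness constant of $f_i$ is therefore at most

$$8\ell+\frac{(64\ell)^2}\Theta+1=\frac\kappa2+1\le\kappa .$$

On the ball of radius $4$, $F$ equals, up to a constant, the sum of the modified chains plus half the squared norm of the remaining coordinates. That sum has its minimizer in the ball of radius $2$. By convexity, this point is the global minimizer of $F$. Consequently

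$$\langle w^*,u_{W,j}\rangle=x_j^W,\qquad\|w^*\|\le2,\qquad\Delta(0)\le2 .$$

**Step 3: unrealized words stay hidden.** The *trace* of a run records, for each step, which agents query and which pairs exchange a message, including its direction. The number of possible traces depends only on $N$ and $Q$.

Fix the random seed and a trace. For a query $v$, let $p_W^-(v)$ be the length of the longest prefix of the doubled word realized by queries preceding $v$. Let $p_W(v)$ be the same length when $v$ is included. Then $p_W(v)=p_W^-(v)+1$ if the queried index belongs to the next letter. Otherwise $p_W(v)=p_W^-(v)$.

Define the *ideal run* of this trace as follows.

- Agents query and send exactly when the trace prescribes. Points and contents follow the algorithm's rules, with a fixed default whenever the rules would not take that action.
- Query $v$ is answered after deleting from $g_i$ every link with $j>p_W(v)$.

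By induction, the point of query $v$ depends only on the vectors $u_{W,j}$ with $j\le p_W^-(v)$. Call the other vectors *hidden from* $v$. For the output, define hidden vectors in the same way, using the longest prefix realized in the whole trace.

Let $q$ be a query point or the output of an ideal run. Conditionally on the vectors that are not hidden from it, each hidden vector $u$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Chebyshev's inequality gives

$$\Pr\big[\|q\|\le8,\ |\langle q,u\rangle|>\delta\big]\le\frac{64}{\delta^2(d-d_0)}.$$

Take a union bound over all traces, their queries and outputs, and all hidden vectors. The number of events does not depend on $d$. For large $d$, with probability at least $5/6$, none occurs. Call this the good event.

On the good event, each ideal answer equals the true answer at the same point. This is immediate when $\|q\|>8$. When $\|q\|\le8$, there are two kinds of deleted links.

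- A link with $j\ge p_W^-(v)+2$ has both endpoints hidden. Its argument has absolute value at most $2\delta$, so its value and gradient vanish.
- The link with $j=p_W^-(v)+1$ is deleted only if the queried component does not hold it.

By induction over the steps, the actual run coincides with the ideal run of its own trace.

**Step 4: conclusion.** Suppose the good event holds and the unrealized words have weight greater than $1/2$. Let $\hat w$ be the output.

If $\|\hat w\|>8$, strong convexity gives $\Delta(\hat w)\ge18$. Otherwise, $|\langle\hat w,u_{W,j}\rangle|\le\delta$ for every unrealized word $W$ and every $j\ge k$. By (15),

$$\Delta(\hat w)\ge\tfrac12\|\hat w-w^*\|^2>3\epsilon .$$

In both cases $\Delta(\hat w)>\epsilon\Delta(0)$, so the algorithm fails.

An admissible algorithm succeeds with probability at least $2/3$. Hence, with probability at least $2/3-1/6=1/2$ over the vectors and the seed, the realized words have weight at least $1/2$. Some fixed choice of the vectors attains this probability. ∎
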